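\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Constant Mark-Ups under Two-Sided Private Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study trade in divisible goods when the buyer's valuation and the seller's
cost function are both private. There may be any number of goods. Apart from
mild regularity, the two functions are only required to be homogeneous of known
degrees $a<b$. A constant mark-up mechanism is then dominant-strategy incentive
compatible, individually rational and exactly budget balanced. It uses no prior
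and realizes the share $(1+z)z^{z/(1-z)}>2/e$ of the efficient gains from trade
at every profile, where $z=a/b$. In the worst case over independent priors, no
Bayesian mechanism does better. Up to tie-breaking, no other prior-free
mechanism does as well.

With no deficit in place of exact balance, the same share holds in markets where
the traders on each side are substitutes. With one good and $a<1<b$, a mark-up
that depends on the largest market shares keeps this guarantee and makes the
loss quadratic in those shares. With $n$ buyers, $m$ sellers, enough goods and
arbitrary complementarities, the optimal guarantee is of order
$(m\log(n+1))^{-a/(b-a)}$, and we find it exactly for one buyer.

\medskip

\noindent \textsc{Jel Classification:} D44, D47, D61, D82.
\end{abstract}

\newpage

\section{Introduction}

\subsection{Motivation}

When a buyer and a supplier negotiate over quantity and quality, each usually
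knows something that the other does not. Myerson and Satterthwaite (1983) showed
that voluntary, unsubsidized trade is then generally inefficient. Their
second-best mechanism is tuned to the distributions of value and cost. For an
indivisible good, some such knowledge is indispensable: without it, no
dominant-strategy mechanism secures any positive share of the gains from
trade.\footnote{Let $\delta$ be the infimum of the probability of trade over all
values $v$ and costs $\theta<v$. By the envelope formula, each trader obtains at
least $\delta(v-\theta)$. Without a deficit, the probability of trade is then at
least $2\delta$. Hence $\delta=0$.} We ask how much can be secured when the
scale of trade is variable, and by which mechanism.

Bergemann, Heumann, and Morris (2023) treat the case in which only one side is
privately informed. A seller whose cost has elasticity $\eta$ can guarantee
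herself the share $\eta^{-\eta/(\eta-1)}$ of the efficient surplus with a
constant mark-up. This leaves the share $\eta^{-1/(\eta-1)}$ to the buyer. In a
separate procurement problem, they let the buyer design the mechanism against a
seller with private cost. His best guarantee is again $\eta^{-1/(\eta-1)}$.

This paper starts from that coincidence. The optimal selling rule and the
optimal procurement rule choose the same allocation and the same payment. One
makes the buyer truthful and the other makes the seller truthful. Hence they
form a single mechanism that makes both truthful and balances the budget. The
argument uses only returns to scale, so it applies with many goods and with
entire valuation and cost functions as private information.

Suppose that valuations and costs are homogeneous of known degrees $a<b$, and
let $z=a/b$. The mechanism realizes the share
\[
\gamma=(1+z)\,z^{z/(1-z)}
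\]
of the efficient surplus at every profile (Theorem \ref{th:main}). This share
is $3/4$ for linear values and quadratic costs, and it always exceeds $2/e$. It
is also the exact worst-case efficiency of the Myerson--Satterthwaite second
best in this environment (Theorem \ref{th:minimax}). Thus, in the worst case,
the designer gains nothing from knowing the prior and relaxing the incentive,
participation and budget constraints to their Bayesian forms. Moreover, no other
prior-free mechanism attains $\gamma$, up to tie-breaking (Theorem
\ref{th:unique}).

If the elasticities are private and variable, a positive guarantee survives
without a deficit as long as they lie in known, separated, compact intervals of
positive numbers. We show by example that the guarantee can be zero if the
intervals touch or are unbounded. We also show that, with known degrees, an
intermediary maximizes its profit guarantee with a constant percentage
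commission.

We then turn to markets. Here we require that there be no deficit, and we count
any budget surplus as part of the gains from trade. The share $\gamma$ holds
for any number of traders if those on each side are substitutes (Proposition
\ref{pr:subs}). With one good, concave values and convex costs ($a<1<b$), an
explicit mark-up based on the largest market shares connects the optimal
bilateral mechanism to the competitive allocation (Theorem \ref{th:conc}).

Finally, we allow arbitrary complementarities, as in supply chains and joint
production. With one buyer and $m$ sellers we find the optimal guarantee exactly
(Theorem \ref{th:one}). With $n$ buyers we find it up to a factor that depends
only on $z$ (Theorem \ref{th:many}). Both results are tight when there are
enough goods. For linear values and quadratic costs, the two answers are
$(2m+1)/(m+1)^2$ and order $1/(m\log(n+1))$. Holdout by sellers costs a power of
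their number, while free riding by buyers costs only a logarithm.

\subsection{Related Literature}

The closest papers are Bergemann, Heumann, and Morris (2023, 2025), which build
on Mussa and Rosen (1978) and Maskin and Riley (1984). The two one-sided rules,
their guarantees, and the use of Pareto and power distributions as worst cases
are theirs. The second paper also notes that its procurement rule yields a joint
surplus share of at least $2/e$ with linear costs. In those results the
designing party's payoff is known. We make both payoffs private.

For an indivisible good and known independent priors, Deng, Mao, Sivan, and Wang
(2022) obtain a constant share of the gains from trade. Blumrosen and Mizrahi
(2016) had shown that the share cannot exceed $2/e$, and Liu, Qin, Ren, and Wang
(2026) show that the exact value is $1/2$. Bergemann, Cai, Wang, Wu, and Xu
(2026) extend the factor $1/2$ to a class of multidimensional markets. These
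results do not need homogeneity. They do need priors, and they hold in
expectation. McAfee (1991) studies Bayesian trade with continuous quantities.

Dominant strategies and exact budget balance are known to be restrictive. They
lead essentially to posted prices in Hagerty and Rogerson (1987), and to trade
in fixed proportions in Barber\`a and Jackson (1995). Known curvature has been
found to help in other settings. \v{C}opi\v{c} and Ponsat\'{\i} (2008) construct
mechanisms with type-contingent prices for an indivisible good and traders with
constant relative risk aversion. In linear-quadratic markets with three or more
traders, the uniform-price auction has an ex post equilibrium that scales down
the efficient trades; see Du and Zhu (2017).

The prior-free mechanisms of McAfee (1992), Segal-Halevi, Hassidim, and Aumann
(2018), and Andreyanov and Sadzik (2021) approach efficiency as the market
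becomes thick. The last paper also obtains the optimal order of the loss. Our
Theorem \ref{th:conc} adds, in a parametric setting, that such convergence is
compatible with the exact optimal guarantee in thin markets. Blumrosen and
Dobzinski (2014) give a prior-free approximation of total welfare for one
divisible good when no trader owns too much of it.

Our basic mechanisms are weighted Vickrey--Clarke--Groves mechanisms (Roberts,
1979). Theorem \ref{th:many} combines two further ideas. One is optimization
over a fixed family of lotteries (Lavi and Swamy, 2011; Dobzinski and Dughmi,
2009). The other is the use of the Hart and Mas-Colell (1989) potential to cover
a publicly known cost, due to Dobzinski and Ovadia (2017). We turn the potential
into a lottery, which lets the cost be private. The upper bounds with
complements are in the spirit of Mailath and Postlewaite (1990). Wang and Wright
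(2017) explain percentage platform fees as price discrimination across goods of
different scales.

\section{Model}

A seller supplies a bundle $q\in\R^d_+$ to a buyer. Both are risk neutral and
have quasilinear payoffs. The buyer's type is a continuous valuation
$V:\R^d_+\to\R_+$. The seller's type is a lower semicontinuous cost function
$C:\R^d_+\to[0,\infty]$ that is zero at the origin and positive elsewhere. For
known constants $0<a<b$,
\begin{equation}
V(\kappa q)=\kappa^aV(q)\quad\text{and}\quad C(\kappa q)=\kappa^bC(q)
\quad\text{for all }\kappa>0. \label{hom}
\end{equation}
The leading example is $V(q)=vq$ and $C(q)=\theta q^\eta/\eta$, with $v$ and
$\theta$ private. With several goods, the weights on the goods and the patterns
of substitution among them are private too. We assume neither convexity nor
single crossing.

The efficient surplus is
\[
S\triangleq\max_q\{V(q)-C(q)\}.
\]
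The maximum exists because $C$ is bounded away from zero on the unit sphere and
$b>a$. We use the notation
\[
z\triangleq\frac ab,\qquad p\triangleq\frac{b}{b-a}=\frac1{1-z},\qquad
g(\zeta)\triangleq p\zeta^{p-1}-(p-1)\zeta^p .
\]
The function $g$ increases from $0$ to $1$ on $[0,1]$. Since $zp=p-1$,
\[
\gamma\triangleq g(z)=z^{p-1}+z^p=(1+z)z^{z/(1-z)}.
\]

A mechanism is a measurable map from reports to a lottery over bundles, a
payment by the buyer, and a payment to the seller. All payoffs are expectations
over the lottery. Under truthful reports, let $U$ be the buyer's utility, $\Pi$
the seller's profit, and $R$ the budget surplus. The realized gains from trade
are $G=U+\Pi+R$.

We call a mechanism \emph{prior-free} if truthful reporting is a dominant
strategy and $U,\Pi,R\geq0$ at every profile. Its \emph{guarantee} is the
infimum of $G/S$ over profiles with $S>0$.

Now fix independent type distributions with $0<\E S<\infty$. We call a mechanism
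\emph{Bayesian} if its transfers are integrable, truthful reporting is a
Bayes--Nash equilibrium, every type has a nonnegative interim payoff, and
$\E R\geq0$. Such a mechanism may depend on the distributions. We write $\E V$
and $\E C$ for the expected value and cost of the traded bundle. Participation
makes $\E C$ finite, and $\E V\leq\E S+\E C$.

Two facts will be used throughout. We state the first for an arbitrary cone of
allocations, so that it also covers markets.

\begin{lemma}[Scaling]\label{le:scale}\quad\newline
Let $V$ and $C$ be nonnegative functions on a cone that vanish at the origin and
satisfy \eqref{hom}. Suppose that $S=\max\{V-C\}$ is attained and finite. For
$\zeta>0$, the maximizers of $\zeta V-C$ are the efficient allocations
multiplied by $\zeta^{1/(b-a)}$. At each of them,
\begin{equation}
V=p\zeta^{p-1}S,\qquad C=(p-1)\zeta^pS,\qquad \zeta V-C=\zeta^pS,\qquad
V-C=g(\zeta)S. \label{scale}
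\end{equation}
\end{lemma}

\begin{proof}
Let $\kappa=\zeta^{1/(b-a)}$, so that $\kappa^a=\zeta^{p-1}$ and
$\kappa^b=\zeta^p$. Then $\zeta V(\kappa q)-C(\kappa q)=\zeta^p(V(q)-C(q))$,
which gives the first claim. At an efficient $q$, the first-order condition
along the ray through $q$ is $aV(q)=bC(q)$. Hence $V(q)=pS$ and $C(q)=(p-1)S$,
and \eqref{scale} follows.
\end{proof}

In particular, any lottery with $G\geq0$ has
\begin{equation}
\E V\leq 2\E V-\E C\leq2^pS. \label{bdd}
\end{equation}
So the transfers of a prior-free mechanism are integrable, and it is a Bayesian
mechanism for every prior.

The second fact is the envelope formula of Myerson (1981). Suppose that the
types are $vV_0$ and $\theta C_0$, where the scalars range over intervals with
lower end $\underline v$ and upper end $\bar\theta$, respectively. Let $x(v)$
and $y(\theta)$ be the expectations of $V_0(q)$ and $C_0(q)$ given the trader's
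own report. Incentive compatibility implies that $x$ is nondecreasing, $y$ is
nonincreasing, and the payoffs are convex with derivatives $x$ and $-y$ almost
everywhere. With participation,
\begin{equation}
U(v)\geq\int_{\underline v}^vx(r)\,dr,\qquad
\Pi(\theta)\geq\int_\theta^{\bar\theta}y(r)\,dr. \label{env}
\end{equation}
This holds ex post in a prior-free mechanism, and at the interim stage in a
Bayesian mechanism. Consider the Pareto and power distributions
\begin{equation}
\Pr(v\geq r)=r^{-\alpha}\ \text{ on }[1,\infty),\qquad
\Pr(\theta\leq r)=r^\beta\ \text{ on }(0,1]. \label{prior}
\end{equation}
Integrating \eqref{env} against them gives
\begin{equation}
\E U\geq\int_1^\infty x(r)r^{-\alpha}dr=\frac{\E V}{\alpha},\qquad
\E\Pi\geq\int_0^1y(r)r^\beta dr=\frac{\E C}{\beta}. \label{rent}
\end{equation}

\section{A Surplus-Guarantee Mechanism}

\subsection{A Constant Mark-Up for Both Sides}

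For $\zeta>0$, define the mechanism $M_\zeta$ as follows. Given the reports
$(V,C)$, it chooses
\[
q\in\arg\max\{\zeta V-C\}.
\]
The buyer pays $C(q)/\zeta$, a constant multiple of the reported cost. The
seller receives $\zeta V(q)$, a constant share of the reported value. Ties are
broken lexicographically, and payoffs do not depend on this choice. The
mechanism $M_1$ is the efficient pivot mechanism, which has a deficit of $S$.

\begin{theorem}[Budget-Balanced Guarantee]\label{th:main}\quad\newline
Under \eqref{hom}, the mechanism $M_z$ is prior-free and exactly budget
balanced. At every profile,
\[
U=z^{p-1}S,\qquad \Pi=z^pS,\qquad G=\gamma S.
\]
The share $\gamma$ decreases from $1$ to $2/e$ as $z$ increases from $0$ to $1$.
\end{theorem}

\begin{proof}
Consider $M_\zeta$. If the bundle $q$ is chosen, a buyer of type $V$ who faces
the report $C$ obtains $(\zeta V(q)-C(q))/\zeta$. A seller of type $C$ who faces
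the report $V$ obtains $\zeta V(q)-C(q)$. In both cases, a truthful report makes
the mechanism maximize the trader's payoff. So truthful reporting is dominant.
By Lemma \ref{le:scale},
\begin{equation}
U=\zeta^{p-1}S\geq0,\qquad\Pi=\zeta^pS\geq0. \label{pay}
\end{equation}
The buyer pays $(p-1)\zeta^{p-1}S$, and the seller receives $p\zeta^pS$. These
amounts coincide when $\zeta=(p-1)/p=z$.

Finally,
\[
\frac{d\ln\gamma}{dz}=\frac1{(1-z)^2}\left(\ln z+\frac{2(1-z)}{1+z}\right)<0,
\]
because the term in parentheses is strictly increasing and vanishes at $z=1$.
The factor $z^{z/(1-z)}$ tends to $1$ as $z\to0$ and to $1/e$ as $z\to1$.
\end{proof}

The mechanism can be run with a single restriction on the form of the tariff.

\begin{corollary}[Posted Tariff]\label{co:tariff}\quad\newline
Let the seller post any tariff $P$ that satisfies the conditions on a cost
function, including homogeneity of degree $b$, and let the buyer choose a
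bundle. Then $P=C/z$ is optimal for the seller against every valuation $V$. It
implements $M_z$, up to tie-breaking.
\end{corollary}

\begin{proof}
At the buyer's choice, the first-order condition along the ray gives
$P(q)=zV(q)$. The seller thus earns $zV(q)-C(q)$. When $P=C/z$, the buyer
maximizes exactly this expression.
\end{proof}

A seller who is held to such tariffs has no use for information about the buyer.
This is why the mechanism needs no prior.

\subsection{A Minmax Problem}

We now allow the designer to know the prior and the shapes of both functions.
Only two scale parameters remain private.

\begin{theorem}[Worst-Case Second Best]\label{th:minimax}\quad\newline
Fix $V_0$ and $C_0$ that satisfy \eqref{hom} and have positive efficient
surplus. For every $\varepsilon>0$, there are independent distributions of
$vV_0$ and $\theta C_0$ under which every Bayesian mechanism satisfies
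\[
\E U\leq(z^{p-1}+\varepsilon)\E S,\qquad \E\Pi\leq(z^p+\varepsilon)\E S,\qquad
\E G\leq(\gamma+\varepsilon)\E S.
\]
Hence $\gamma$ is both the largest prior-free guarantee and the infimum, over
independent priors, of the ratio of second-best to first-best gains from trade.
\end{theorem}

\begin{proof}
By Lemma \ref{le:scale}, the efficient surplus is proportional to
$v^p\theta^{1-p}$. It has finite expectation under \eqref{prior} if $\alpha>p$
and $\beta>p-1$. By \eqref{rent} and Lemma \ref{le:scale},
\begin{align*}
\E[\Pi+R]&=\E G-\E U\leq(1-1/\alpha)\E V-\E C\leq(1-1/\alpha)^p\,\E S,\\
\E[U+R]&=\E G-\E\Pi\leq\E V-(1+1/\beta)\E C\leq(1+1/\beta)^{1-p}\,\E S.
\end{align*}
As $\alpha\downarrow p$ and $\beta\downarrow p-1$, the two coefficients tend to
$z^p$ and $z^{p-1}$. Since $\E R\geq0$, the two lines bound $\E\Pi$ and $\E U$,
and their sum bounds $\E G$. Theorem \ref{th:main} gives the matching lower
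bound.
\end{proof}

The first two bounds show that the traders agree on the choice of mechanism if
they evaluate it by their guaranteed shares. Each obtains in $M_z$ the largest
share that any mechanism could guarantee to that trader.

\subsection{Uniqueness}

The worst-case priors approach $\gamma$ only in a limit with infinite expected
surplus. So they do not determine the mechanism at any given profile. A direct
argument does.

\begin{theorem}[Uniqueness]\label{th:unique}\quad\newline
Let each trader's type range over a set of functions that satisfy \eqref{hom}
and that is closed under multiplication by positive scalars. Suppose that a
prior-free mechanism on this domain has guarantee at least $\gamma$. Then, at
every profile with $S>0$, it chooses a maximizer of $zV-C$ with probability one
and has the same payments as $M_z$.
\end{theorem}

\begin{proof}
Fix a profile $(V_0,C_0)$ with efficient surplus $S_0>0$. Consider the profiles
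$(e^sV_0,e^{-t}C_0)$ for $(s,t)\in\R^2$. Their efficient surplus is
$S=e^{ps+(p-1)t}S_0$. Define $f(s,t)$ and $h(s,t)$ by writing the expected value
and cost of the chosen lottery as
\[
\E V=p(z^{p-1}+f)S,\qquad\E C=(p-1)(z^p+h)S.
\]
Then $G/S=\gamma+pf-(p-1)h$. The inequality $z\E V-\E C\leq z^pS$ from Lemma
\ref{le:scale} reads $f\leq h$. Together with the guarantee, it gives
\begin{equation}
0\leq pf-(p-1)h\leq f,\qquad\text{and so}\qquad 0\leq f\leq h\leq f/z.
\label{fh}
\end{equation}
By \eqref{bdd}, $f$ is bounded.

Define the averaging operators
\begin{align*}
K_1f(s,t)&\triangleq\int_0^\infty pe^{-pr}f(s-r,t)\,dr,\\
K_2f(s,t)&\triangleq\int_0^\infty(p-1)e^{-(p-1)r}f(s,t-r)\,dr.
\end{align*}
In the present coordinates, \eqref{env} says that
\begin{equation}
U/S\geq z^{p-1}+K_1f,\qquad\Pi/S\geq z^p+K_2h. \label{K}
\end{equation}
Since $U+\Pi\leq G$, it follows from \eqref{fh} that
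\[
f\geq pf-(p-1)h\geq K_1f+K_2h\geq K_1f+K_2f.
\]
We integrate this against $\psi(s,t)=e^{-\varepsilon(|s|+|t|)}$. Shifting an
argument of $\psi$ by $r\geq0$ multiplies its value by at least
$e^{-\varepsilon r}$. Therefore
\[
\iint\psi f\geq\left(\frac p{p+\varepsilon}+\frac{p-1}{p-1+\varepsilon}\right)
\iint\psi f.
\]
The integral is finite, and the factor exceeds one for small $\varepsilon>0$. So
$f=0$ almost everywhere.

It remains to remove the null set. By monotonicity of the buyer's allocation,
$e^{(p-1)s}(z^{p-1}+f)$ is nondecreasing in $s$. A monotone function on $\R$
that equals a continuous function almost everywhere equals it everywhere. Hence,
for almost every $t$, we have $f(s,t)=0$ for all $s$, and then $h(s,t)=0$ by
\eqref{fh}. By monotonicity of the seller's allocation, $e^{pt}(z^p+h)$ is
nondecreasing in $t$ for each $s$. So $h$ vanishes everywhere, and so does $f$.

Thus $z\E V-\E C=z^pS$, which means that the lottery is concentrated on
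maximizers of $zV-C$. Finally, \eqref{K} and $U+\Pi\leq G=\gamma S$ force
$U=z^{p-1}S$ and $\Pi=z^pS$. This determines both payments.
\end{proof}

Trade beyond that of $M_z$ raises the surplus once, but it raises information
rents on both sides. The proof shows that these rents cannot be financed.

\subsection{Non-Constant Elasticity}

We now drop \eqref{hom}. Let $V$ and $C$ be finite, continuous and
differentiable along rays, with $C$ positive away from the origin. Write
$\dot V(q)$ for the derivative of $V(\kappa q)$ at $\kappa=1$, and define
$\dot C$ in the same way. The designer knows only that
\begin{equation}
\underline aV\leq\dot V\leq\bar aV,\qquad
\underline bC\leq\dot C\leq\bar bC,\qquad
0<\underline a\leq\bar a<\underline b\leq\bar b<\infty. \label{bounds}
\end{equation}
Let $\underline z\triangleq\underline a/\bar b$ and
$\bar z\triangleq\bar a/\underline b$.

\begin{proposition}[Private and Variable Elasticities]\label{pr:var}\quad\newline
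Under \eqref{bounds}, the mechanism $M_{\underline z}$ is prior-free, and at
every profile
\[
G\geq U+\Pi\geq(1+\underline z)\,\underline z^{\,\bar z/(1-\bar z)}\,S.
\]
\end{proposition}

\begin{proof}
The maximum $W(\zeta)\triangleq\max\{\zeta V-C\}$ exists because
$\bar a<\underline b$. Incentive compatibility and participation follow as in
Theorem \ref{th:main}. At a maximizer, $\zeta\dot V=\dot C$, and so
\[
\underline z\,\zeta V\leq C\leq\bar z\,\zeta V.
\]
At $\zeta=\underline z$, the first inequality gives $C/\zeta\geq\zeta V$. So
there is no deficit. The function $W$ is convex, and its derivative equals $V$
at the maximizer for almost every $\zeta$. The second inequality thus gives
$W\geq(1-\bar z)\zeta W'$. Hence $\zeta^{-1/(1-\bar z)}W(\zeta)$ is
nonincreasing, and $W(\underline z)\geq\underline z^{1/(1-\bar z)}S$. The result
follows from $U+\Pi=(1+1/\underline z)W(\underline z)$.
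\end{proof}

The bound tends to $\gamma$ as the intervals shrink. We do not claim that it is
optimal otherwise. For linear values and cost elasticities between $2$ and $3$,
it equals $4/9$. The next result shows that neither $\bar a<\underline b$ nor
$\bar b<\infty$ can be dropped.

\begin{proposition}[Limits of a Guarantee]\label{pr:lim}\quad\newline
Let $V(q)=vq$ and $C(q)=\theta C_0(q)$, with $v,\theta>0$ private. No prior-free
mechanism has a positive guarantee if (i) $C_0(q)=q+q^3/3$, whose elasticity
lies between $1$ and $3$, or (ii) $C_0(q)=e^{q^2}-1$, whose elasticity is at
least $2$ and unbounded.
\end{proposition}

\begin{proof}
(i) Consider $1\leq\theta<v\leq2$. The efficient quantity is
$q^*=\sqrt{(v-\theta)/\theta}$, and $S=\frac23(v-\theta)q^*$. Let $\delta$ be
the infimum of $\E q/q^*$ on this region. Since $G\leq(v-\theta)\E q$, a
positive guarantee implies $\delta>0$. By \eqref{env},
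\[
U\geq\delta\int_\theta^v\sqrt{\frac{r-\theta}{\theta}}\,dr=\delta S,\qquad
\Pi\geq\delta\int_\theta^v\sqrt{\frac{v-r}{2\theta}}\,dr=\frac{\delta S}{\sqrt2}.
\]
Then $U+\Pi\leq(v-\theta)\E q$ gives
$\delta\geq\frac23(1+2^{-1/2})\delta>\delta$, a contradiction.

(ii) Suppose that the guarantee is $\delta>0$. For $\theta\in[v,2v]$, we have
$v\E q\geq\delta S(v,\theta)\geq\delta vS(1,2)$. By Jensen's inequality,
$\E C_0(q)\geq k\triangleq C_0(\delta S(1,2))>0$ at these profiles. Now fix
$\theta=1$ and let $v\geq1$. By \eqref{env}, $\Pi\geq kv$. So the buyer pays at
least $kv$. His payment is $vU'(v)-U(v)$ almost everywhere. Hence
$(U/v)'\geq k/v$, and $U\geq kv\ln v$. This contradicts
$U\leq S(v,1)=O(v\sqrt{\ln v})$.
\end{proof}

We maintain \eqref{hom} in the rest of the paper.

\section{Surplus Sharing with an Intermediary}

In $M_\zeta$, the seller receives the fraction $\zeta/z$ of the buyer's payment.
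So $M_\zeta$ has a constant percentage commission of $1-\zeta/z$, which is a
subsidy when $\zeta>z$. Consider an intermediary that maximizes
$R+w_1U+w_2\Pi$, where $w_1,w_2\in[0,1]$, and that is free to run a deficit.

\begin{proposition}[Optimal Commission]\label{pr:comm}\quad\newline
Let $\zeta=z(p-1+w_1)/(p-w_2)$. At every profile, $M_\zeta$ attains
\[
R+w_1U+w_2\Pi=\frac{p-w_2}{p-1}\,\zeta^p\,S.
\]
In the worst case over independent priors, no mechanism attains a larger share
of $\E S$, even if it depends on the prior and satisfies only the Bayesian
incentive and participation constraints.
\end{proposition}

\begin{proof}
The objective equals $G-(1-w_1)U-(1-w_2)\Pi$. By \eqref{scale} and \eqref{pay},
its ratio to $S$ in $M_\zeta$ is
\[
(p-1+w_1)\zeta^{p-1}-(p-w_2)\zeta^p=(p-w_2)(1/z-1)\zeta^p,
\]
as claimed. Under \eqref{prior}, the bounds \eqref{rent} and Lemma
\ref{le:scale} show that its expectation in any mechanism is at most
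\[
\Bigl(1-\frac{1-w_1}\alpha\Bigr)\E V-\Bigl(1+\frac{1-w_2}\beta\Bigr)\E C
\leq\Bigl(1-\frac{1-w_1}\alpha\Bigr)^p\Bigl(1+\frac{1-w_2}\beta\Bigr)^{1-p}\E S.
\]
Letting $\alpha\downarrow p$ and $\beta\downarrow p-1$ gives the result.
\end{proof}

A platform that cares only about its own profit sets $\zeta=z^2$. It charges the
commission $1-z$ and secures the share $z^{(1+z)/(1-z)}$. For linear values and
quadratic costs, this share is $1/8$. Whenever $w_1+w_2=1$, the commission is
zero and the solution is $M_z$. The selling and procurement objectives are the
two ends of this segment of weights, which explains why they lead to the same
mechanism.

\section{Markets with Substitutes}

There are now buyers $i=1,\dots,n$ with valuations $V_i$, and sellers
$j=1,\dots,m$ with cost functions $C_j$. All satisfy the conditions of Section
2, with common degrees $a<b$. We let $C_j$ be defined on $\R^d$, where negative
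coordinates are inputs obtained from other sellers. An allocation consists of
bundles $q_i\geq0$ and $y_j$ with $\sum_iq_i\leq\sum_jy_j$. Allocations form a
closed cone, and Lemma \ref{le:scale} applies to the total value $V=\sum_iV_i$
and total cost $C=\sum_jC_j$. The definitions of prior-free and Bayesian
mechanisms carry over. Recall that $G$ includes the budget surplus.

\subsection{Many Goods}

Let $S_{-k}$ be the efficient surplus when trader $k$ is held to the zero
bundle. In a market, $M_\zeta$ chooses an allocation that maximizes
$\zeta V-C$. It sets transfers so that the payoffs, computed from the reports,
are
\begin{equation}
U_i=\zeta^{p-1}(S-S_{-i}),\qquad\Pi_j=\zeta^p(S-S_{-j}). \label{vcg}
\end{equation}
These payoffs are nonnegative. Whatever trader $k$ reports, his true payoff is a
fixed positive multiple of $\zeta V-C-\zeta^pS_{-k}$, evaluated with his true
type and the others' reports. Since $S_{-k}$ does not depend on his report,
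truthful reporting is dominant. For $k\geq1$, define
\[
z_k\triangleq\frac{p-1}{p-1+k}=\frac a{a+k(b-a)},\qquad\text{so that }z_1=z.
\]

\begin{proposition}[Guarantee in a Market]\label{pr:subs}\quad\newline
Consider a domain on which
\begin{equation}
\sum_i(S-S_{-i})\leq S\qquad\text{and}\qquad\sum_j(S-S_{-j})\leq kS. \label{sub}
\end{equation}
Then $M_{z_k}$ is prior-free and realizes $G=g(z_k)S$ at every profile. In
particular, the guarantee is $\gamma$ if $k=1$.
\end{proposition}

\begin{proof}
Lemma \ref{le:scale} gives $G=g(\zeta)S$. By \eqref{vcg} and \eqref{sub},
\[
R\geq\bigl(g(\zeta)-\zeta^{p-1}-k\zeta^p\bigr)S
=\zeta^{p-1}\bigl(p-1-(p-1+k)\zeta\bigr)S.
\]
The right side is zero at $\zeta=z_k$.
\end{proof}

Condition \eqref{sub} with $k=1$ says that the traders on each side are
substitutes. It holds in two standard cases. The first is a matching market, in
which each trader deals with at most one partner. There, each side has a core
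allocation that gives all of its members their marginal contributions (Leonard,
1983).

The second is a market for substitute goods, by an argument of Ausubel and
Milgrom (2002). Let valuations be concave. Let costs be convex and finite on
$\R^d_+$, and infinite elsewhere. Suppose that every trader's price-taking
payoff is submodular in the price vector. By duality, the efficient surplus is
the infimum over prices of the sum of these payoffs. Given two sets of buyers
with a price vector for each, use the componentwise maximum price for their
union and the minimum for their intersection. Since buyers' payoffs decrease in
prices, this does not raise the total. So the surplus is submodular in the set
of buyers. Reversing the order of prices gives the same for sellers, and
\eqref{sub} follows with $k=1$.

The share $\gamma$ cannot be improved on any such domain that contains a
bilateral problem as in Theorem \ref{th:minimax}, with all other traders
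inactive.

\subsection{Market Concentration}

A fixed mark-up loses the same share in thick and thin markets. With one good,
we can let it adjust. Let $a<1<b$ and, for nonnegative quantities,
\begin{equation}
V_i(q)=A_i^{1-a}q^a/a,\qquad C_j(y)=B_j^{1-b}y^b/b. \label{onegood}
\end{equation}
The sizes $A_i$ and $B_j$ are private. A trader of size zero is inactive and is
left out, and there is no trade if one side is empty. Let $A$ and $B$ be the
total sizes. The efficient allocation divides the quantity
$(A^{1-a}B^{b-1})^{1/(b-a)}$ in proportion to size on each side. Its surplus is
\[
S=\Bigl(\frac1a-\frac1b\Bigr)A^\sigma B^\tau,\qquad
\sigma\triangleq(1-a)p,\quad\tau\triangleq(b-1)(p-1),\quad\sigma+\tau=1.
\]
Let $s\triangleq\max_iA_i/A$ and $t\triangleq\max_jB_j/B$ be the largest market
shares, and set
\begin{equation}
\zeta=\zeta_1(s)\,\zeta_2(t),\qquad
\zeta_1(s)\triangleq\frac1{1+(b-1)s},\qquad
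\zeta_2(t)\triangleq\frac a{a+(1-a)t}. \label{conc}
\end{equation}
The \emph{concentration mechanism} multiplies the efficient allocation by
$\zeta^{1/(b-a)}$. Its transfers give the payoffs
\begin{equation}
U_i=\int_0^{A_i}\zeta^{p-1}\frac{\partial S}{\partial A_i}\,dA_i',\qquad
\Pi_j=\int_0^{B_j}\zeta^p\frac{\partial S}{\partial B_j}\,dB_j', \label{concpay}
\end{equation}
where each integrand is evaluated at the trader's hypothetical size $A_i'$ or
$B_j'$.

\begin{theorem}[Mark-Up and Concentration]\label{th:conc}\quad\newline
In the one-good market \eqref{onegood} with $a<1<b$, the concentration mechanism
is prior-free. It equals $M_z$ when there is one trader on each side. At every
profile with $S>0$,
\[
\frac GS=g(\zeta)\geq\max\left\{\gamma,\ 1-\frac{p^2}2
\Bigl((b-1)s+\frac{1-a}a\,t\Bigr)^2\right\}.
\]
\end{theorem}

The difficulty is that a large trader can lower the mark-up by understating his
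size. This adds to his information rent. The next lemma bounds the total rent on
one side.

\begin{lemma}[Rents and the Largest Share]\label{le:conc}\quad\newline
Let $\rho\in(0,1)$. Let $h$ be positive, nonincreasing and continuously
differentiable on $[0,1]$, with
\begin{equation}
-\frac{h'(r)}{h(r)}\leq\frac{1-\rho}{\rho+(1-\rho)r}. \label{hcond}
\end{equation}
Let $A_{-i}=A-A_i$, and let $s_i(w)$ be the largest share when $A_i$ is replaced
by $w$. Then
\[
\sum_i\int_0^{A_i}h(s_i(w))\,\rho(w+A_{-i})^{\rho-1}dw
\leq\bigl(\rho+(1-\rho)s\bigr)h(s)A^\rho.
\]
\end{lemma}

\begin{proof}
Let $\phi(r)=r(\rho+(1-\rho)r)$. Fix $i$ and let $r=w/(w+A_{-i})$ be his own
share. The derivative of $h(r)\phi(r)(w+A_{-i})^\rho$ with respect to $w$ equals
$h(r)(w+A_{-i})^{\rho-1}$ times
\begin{align*}
\rho\phi+(1-r)\Bigl(\phi'+\phi\frac{h'}h\Bigr)
&\geq\bigl(\rho+(1-\rho)r\bigr)(\rho r+1-r)\\
&=\rho+(1-\rho)^2r(1-r)\ \geq\ \rho.
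\end{align*}
The first inequality uses \eqref{hcond}. Integrating, with $r_i=A_i/A$, gives
\begin{equation}
\int_0^{A_i}h(r)\,\rho(w+A_{-i})^{\rho-1}dw\leq h(r_i)\phi(r_i)A^\rho.
\label{own}
\end{equation}
Select one largest trader. For him, $s_i(w)\geq r$ and $r_i=s$. So his term in
the sum is at most $h(s)\phi(r_i)A^\rho$. For every other trader,
$s_i(w)\geq s$ when $w\leq A_i$. The same bound then follows from \eqref{own},
applied to the constant function with value $h(s)$. Finally,
$\sum_i\phi(r_i)\leq\rho+(1-\rho)s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:conc}]
We begin with incentives. Buyer $i$ receives
\[
q_i=\frac{A_i}A\bigl(\zeta A^{1-a}B^{b-1}\bigr)^{1/(b-a)}.
\]
This is continuous in $A_i$. It increases while he is not the largest buyer,
since $s$ then falls. When he is the largest, its elasticity with respect to
$A_i$ is at least
\[
(1-s)\left(1-\frac{b-1}{b-a}\cdot\frac s{1+(b-1)s}\right)\geq0.
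\]
The argument for a seller is the same, with the bound
\[
(1-t)\left(1-\frac{1-a}{b-a}\cdot\frac t{a+(1-a)t}\right)\geq0.
\]
So quantities are monotone. By \eqref{scale}, the derivative of buyer $i$'s
value with respect to $A_i$, at the fixed quantity $q_i$, is
$\sigma\zeta^{p-1}S/A=\zeta^{p-1}\partial S/\partial A_i$. The corresponding
derivative of seller $j$'s cost is $-\zeta^p\partial S/\partial B_j$. Hence
\eqref{concpay} is the envelope formula. Together with monotonicity, it implies
dominant-strategy incentive compatibility and participation.

We turn to the budget. For buyers, take $\rho=\sigma$ and $h=\zeta_1^{p-1}$.
Then $-h'/h=\tau/(1+(b-1)r)\leq\tau$, so \eqref{hcond} holds. For sellers, take
$\rho=\tau$ and $h=\zeta_2^p$. Then $-h'/h=\sigma/(a+(1-a)r)$, and \eqref{hcond}
holds because $\tau=1-(1-a)p\leq a$. Lemma \ref{le:conc} gives
\[
\sum_iU_i\leq(\sigma+\tau s)\zeta^{p-1}S,\qquad
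\sum_j\Pi_j\leq(\tau+\sigma t)\zeta^pS.
\]
We now use \eqref{scale} and $ap=b(p-1)$. The buyers pay at least
\[
(p-\sigma-\tau s)\zeta^{p-1}S=\bigl(b-(b-1)s\bigr)(p-1)\zeta^{p-1}S.
\]
The sellers receive at most
\[
(p-1+\tau+\sigma t)\zeta^pS=b\,\zeta_1(s)\,(p-1)\zeta^{p-1}S.
\]
There is no deficit, because
\[
\bigl(b-(b-1)s\bigr)\bigl(1+(b-1)s\bigr)=b+(b-1)^2s(1-s)\geq b.
\]

Finally, $\zeta\geq z$, with equality when $s=t=1$. So $g(\zeta)\geq\gamma$, and
the mechanism is $M_z$ in the bilateral case. Since $r^{p-2}\leq1/z$ on $[z,1]$,
\[
1-g(\zeta)=\int_\zeta^1p(p-1)r^{p-2}(1-r)\,dr\leq\frac{p^2}2(1-\zeta)^2.
\]
The result follows from $1-\zeta\leq(b-1)s+(1-a)t/a$.
\end{proof}

The quadratic order cannot be improved, even with knowledge of the prior.

\begin{proposition}[Rate of Convergence]\label{pr:rate}\quad\newline
In the market \eqref{onegood}, let $n=m$, and let the square roots of all sizes
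be independent and uniform on $(0,1)$. As $n\to\infty$, the ratio
$\E[S-G]/\E S$ is $O(n^{-2})$ in the concentration mechanism, and it is
$\Omega(n^{-2})$ in every Bayesian mechanism.
\end{proposition}

\begin{proof}
The sum of five sizes has a finite moment of order $-2$. Splitting $A$ into
blocks of five and using Jensen's inequality gives $\E A^{-2}=O(n^{-2})$. Also,
$\E A^\sigma\geq n^{\sigma-1}\E A=n^\sigma/3$. Hence
\begin{equation}
\E[S/A^\ell]=O(n^{-\ell})\,\E S\qquad\text{for }\ell=1,2, \label{mom}
\end{equation}
and likewise for $B$. Since $s\leq1/A$ and $t\leq1/B$, the first claim follows
from Theorem \ref{th:conc}.

Now fix a Bayesian mechanism. Let $w_k$ be the size of trader $k$, and let
$S_k=\partial S/\partial w_k$. Let $X_k$ be the ratio of his realized value, or
cost, to its efficient level. The inverse hazard rate of $w_k$ is
$\lambda_k=2\sqrt{w_k}(1-\sqrt{w_k})$. By the envelope formula, his expected
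payoff is at least
\[
\E[\lambda_kS_kX_k]\geq\E[S-S_{-k}]-2\,\E[\sqrt{w_k}\,S_k(1-X_k)_+].
\]
The inequality $1-(1-r)^\rho\geq\rho r+\rho(1-\rho)r^2/2$, applied on each side
of the market, gives $\sum_k(S-S_{-k})\geq(1+\sigma\tau/n)S$. Total expected
payoffs are at most $\E S$. So, by the Cauchy--Schwarz inequality,
\[
\frac{\sigma\tau}n\E S\leq
2\Bigl(\E\sum_kw_kS_k(1-X_k)_+^2\Bigr)^{1/2}\Bigl(\E\sum_kS_k\Bigr)^{1/2}.
\]
By \eqref{mom}, $\E\sum_kS_k=O(\E S)$. Thus the first expectation on the right
is $\Omega(n^{-2})\E S$.

The loss $S-G$ is at least the sum of the traders' losses relative to their
optimal trades at the competitive price. These losses are
\[
\frac{w_kS_k}{1-a}\Bigl[1-X_k-a\bigl(1-X_k^{1/a}\bigr)\Bigr]\quad\text{and}\quad
\frac{w_kS_k}{b-1}\Bigl[b\bigl(1-X_k^{1/b}\bigr)-(1-X_k)\Bigr]
\]
for buyers and sellers, respectively. Each bracket is nonnegative, vanishes only
at $X_k=1$, and has a positive second derivative there. So it is at least a
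positive constant times $(1-X_k)_+^2$. This proves the second claim.
\end{proof}

\section{Markets with Complements}

We now impose nothing beyond the conditions at the start of Section 5. Sellers
may supply complementary inputs or form a supply chain, and buyers may share a
joint cost.

Both upper bounds use the following market, which has $nm$ goods indexed by
$(i,j)$. Seller $j$ can produce only the goods $(1,j),\dots,(n,j)$, in
nonnegative amounts $y_{ij}$. Buyer $i$ values only the goods
$(i,1),\dots,(i,m)$. The payoffs are
\begin{equation}
V_i=v_i\prod_jq_{ij}^{a/m},\qquad
C_j=\frac{\theta_j}m\bigl(\max_iy_{ij}\bigr)^b. \label{hard}
\end{equation}
This is an excludable public good that is made from $m$ essential components.
Define
\[
x\triangleq\prod_j\bigl(\max_iy_{ij}\bigr)^{a/m},\qquad
\Sigma\triangleq\sum_iv_i,\qquad\Theta\triangleq\prod_j\theta_j^{1/m}.
\]
Then $V_i\leq v_ix$. The inequality of arithmetic and geometric means gives
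$C\geq\Theta x^{1/z}$. All these bounds can hold with equality at any level of
$x$. Hence
\begin{equation}
S=\max_x\{\Sigma x-\Theta x^{1/z}\}=\frac{z^{p-1}}p\,\Sigma^p\Theta^{1-p}.
\label{hardS}
\end{equation}
We draw the $\theta_j$ independently from the power distribution in
\eqref{prior}, with $\beta>(p-1)/m$. Then $J\triangleq\E\Theta^{1-p}$ is finite.
By \eqref{rent}, the sellers receive at least $(1+1/\beta)\E C$ in expectation
in any Bayesian mechanism. As $\beta\downarrow(p-1)/m$, the factor $1+1/\beta$
tends to $1/z_m$.

\subsection{One Buyer}

\begin{theorem}[Optimal Guarantee with One Buyer]\label{th:one}\quad\newline
With one buyer and $m$ sellers whose types satisfy \eqref{hom}, the mechanism
$M_{z_m}$ is prior-free and realizes $g(z_m)S$ at every profile. If there are at
least $m$ goods, then $g(z_m)$ is the largest prior-free guarantee. It is also
the worst-case ratio of second-best to first-best gains from trade over
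independent priors.
\end{theorem}

\begin{proof}
No marginal contribution exceeds $S$. So \eqref{sub} holds with $k=m$, and
Proposition \ref{pr:subs} gives the first claim.

For the converse, use \eqref{hard} with $n=1$, and draw $v_1$ from the Pareto
distribution with $\alpha>p$. By \eqref{rent}, the buyer pays at most
$(1-1/\alpha)\E V$ in expectation. The budget constraint then gives
\[
\E C\leq z\zeta\,\E V,\qquad\text{where }
\zeta\triangleq\frac{1-1/\alpha}{z(1+1/\beta)}.
\]
As $\alpha\downarrow p$ and $\beta\downarrow(p-1)/m$, we have $\zeta\to z_m<1$.
So we may assume that $\zeta<1$. Lemma \ref{le:scale} gives
$\zeta\E V-\E C\leq\zeta^p\E S$. The two inequalities imply that
$\E V\leq p\zeta^{p-1}\E S$. Hence
\[
\E G=(1-\zeta)\E V+(\zeta\E V-\E C)
\leq\bigl((1-\zeta)p\zeta^{p-1}+\zeta^p\bigr)\E S=g(\zeta)\E S.
\]
Taking the limit completes the proof.
\end{proof}

\subsection{Many Buyers}

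When many buyers share a cost, each has a small effect on it. Their payments in
$M_\zeta$ may then add up to very little. We therefore sometimes serve only a
random subset of the buyers, so that each of them has a chance to matter for the
cost.

Let $N$ be the set of buyers, and let $H_n=1+1/2+\dots+1/n$. A \emph{plan}
specifies one bundle $q_i$ for each buyer. For each nonempty $T\subseteq N$, it
also specifies production bundles $y^T_j$ with
$\sum_{i\in T}q_i\leq\sum_jy_j^T$. To carry out a plan, we draw $T$ with
probability
\[
\pi_T\triangleq\frac12\mathbf 1\{T=N\}+\frac1{2H_n\,|T|\binom n{|T|}},
\]
produce $y^T$, and serve the buyers in $T$.

Let $\hat V_i$ be buyer $i$'s expected value from a plan, let
$\hat V=\sum_i\hat V_i$, and let $\hat C$ be the expected total cost. Plans form
a closed cone, on which $\hat V$ and $\hat C$ satisfy \eqref{hom}. The maximum
$\hat S=\max\{\hat V-\hat C\}$ is attained because every $\pi_T$ is positive.
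Define $\hat S_{-k}$ by holding all bundles of trader $k$ to zero. The
\emph{random service mechanism} is $M_\zeta$ applied to plans, with
\[
\zeta=\frac{z_m}{2H_n}.
\]
That is, it maximizes $\zeta\hat V-\hat C$ and uses \eqref{vcg} with $\hat S$ in
place of $S$. Transfers do not depend on the draw of $T$. As in our definition,
the incentive and participation constraints are evaluated before this draw.

\begin{theorem}[Optimal Order in General Markets]\label{th:many}\quad\newline
With $n$ buyers and $m$ sellers whose types satisfy \eqref{hom}, the random
service mechanism is prior-free. At every profile,
\begin{equation}
G\geq\frac12\left(\frac{z_m}{4H_n}\right)^{p-1}S. \label{lower}
\end{equation}
If there are at least $nm$ goods, then there is an independent prior under which
every Bayesian mechanism satisfies
\begin{equation}
\E G\leq p\left(\frac{3p\,z_m}{z\,H_n}\right)^{p-1}\E S. \label{upper}
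\end{equation}
In that case, the optimal prior-free guarantee and the worst-case second-best
ratio are both of order $(mH_n)^{-a/(b-a)}$, with constants that depend only on
$a/b$.
\end{theorem}

\begin{proof}
Incentive compatibility and participation follow as for \eqref{vcg}. We check
the budget. Let $W=\zeta^p\hat S$ and $W_{-k}=\zeta^p\hat S_{-k}$. At the chosen
plan, let $c(T)$ be the total cost of $y^T$, with $y^\emptyset=0$. By
optimality, $c(T)$ is the least cost of supplying $\sum_{i\in T}q_i$. So $c$ is
nondecreasing in $T$, and $\hat C\leq c(N)$.

Buyer $i$'s payment $P_i$ satisfies $\zeta P_i=W_{-i}-(W-\zeta\hat V_i)$. One
feasible plan without him sets $q_i=0$ and replaces each $y^T$ by
$y^{T\setminus i}$. Hence
\[
\zeta P_i\geq\sum_{T\ni i}\pi_T\bigl(c(T)-c(T\setminus i)\bigr).
\]
Let $\bar c_k$ be the average of $c(T)$ over sets of size $k$. We sum over $i$
and keep only the second term of $\pi_T$. Removing a uniformly chosen member
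from a uniform set of size $k$ leaves a uniform set of size $k-1$. Therefore
\[
\zeta\sum_iP_i\geq\frac1{2H_n}\sum_{k=1}^n(\bar c_k-\bar c_{k-1})
=\frac{c(N)}{2H_n}\geq\frac{\hat C}{2H_n}.
\]
So the buyers pay at least $\hat C/z_m$. By Lemma \ref{le:scale},
$W=\hat C/(p-1)$. Thus the sellers receive
\[
\hat C+\sum_j(W-W_{-j})\leq\hat C+mW=\hat C/z_m,
\]
and there is no deficit.

Any allocation defines a plan that uses the same production for every $T$. This
plan has $\hat V\geq V/2$ and $\hat C=C$. So $\hat S\geq2^{-p}S$ by Lemma
\ref{le:scale}. Then $G=g(\zeta)\hat S\geq\zeta^{p-1}2^{-p}S$, which is
\eqref{lower}.

For \eqref{upper}, use the market \eqref{hard}. Draw the $v_i$ independently
from $[1,n]$ with $\Pr(v_i\geq r)=1/r$. This distribution has an atom of mass
$1/n$ at $n$, and its mean is $1+\ln n\geq H_n$. Let $x_i(r)$ be the expectation
of $V_i/v_i$ given $v_i=r$. By \eqref{env}, buyer $i$'s expected payment is at
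most
\[
\left(\int_1^n\frac{x_i(r)}r\,dr+x_i(n)\right)-\int_1^n\frac{x_i(r)}r\,dr
=x_i(n)\leq n\,\E[\mathbf 1\{v_i=n\}\,x].
\]
Let $L$ be the number of buyers with $v_i=n$. Let $D=\E[\Theta x^{1/z}]$, which
is finite because $D\leq\E C$. The budget constraint implies
\begin{equation}
(1+1/\beta)D\leq n\,\E[Lx]. \label{budget}
\end{equation}
Let $Z$ be any nonnegative function of the buyers' values. Independence and
H\"older's inequality, with exponents $p$ and $1/z$, give
\begin{equation}
\E[Zx]=\E[Z\Theta^{-z}\cdot\Theta^zx]\leq\|Z\|_p\,J^{1/p}D^z. \label{holder}
\end{equation}
Taking $Z=L$ and using \eqref{budget} yields
$D^{1/p}\leq\frac\beta{1+\beta}\,n\|L\|_pJ^{1/p}$. Next, take $Z=\Sigma$ in
\eqref{holder} and use $\E G\leq\E[\Sigma x]$. With \eqref{hardS} and
$z=(p-1)/p$, we obtain
\[
\frac{\E G}{\E S}\leq
p\left(\frac\beta{1+\beta}\cdot\frac{n\|L\|_p}{z\|\Sigma\|_p}\right)^{p-1}.
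\]
Here $\|\Sigma\|_p\geq\E\Sigma\geq nH_n$. Since $L$ is binomial with mean one,
$\E e^L\leq e^{e-1}$. Together with $L^p\leq(p/e)^pe^L$, this gives
$\|L\|_p\leq e^{e-2}p<3p$. Choosing $\beta$ close enough to $(p-1)/m$ proves
\eqref{upper}. The last claim follows because $z/m\leq z_m\leq(p-1)/m$.
\end{proof}

\section{Conclusion}

When goods are divisible, knowledge of returns to scale can replace knowledge of
the prior. For one buyer and one seller with known degrees of homogeneity, a
constant mark-up elicits both types in dominant strategies, balances the budget,
and attains the worst-case efficiency of the Bayesian second best. It is
essentially the only prior-free mechanism that does so. The equality of
prior-free and Bayesian guarantees extends to markets with substitutes and to
markets with one buyer, on domains that contain the worst cases used above. In
general markets with enough goods, it holds up to a constant factor.

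Three questions remain open. The first is the exact guarantee when the
elasticities are private. The second is the exact constant with many
complementary buyers, and whether a lottery is needed to reach the optimal
order. The third is how much of the guarantee in a market survives if the budget
must balance exactly.

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Andreyanov, P., and T. Sadzik (2021): ``Robust Mechanism Design of
Exchange,'' \emph{Review of Economic Studies}, 88, 521--573.
\item Ausubel, L., and P. Milgrom (2002): ``Ascending Auctions with Package
Bidding,'' \emph{Frontiers of Theoretical Economics}, 1.
\item Barber\`a, S., and M. Jackson (1995): ``Strategy-Proof Exchange,''
\emph{Econometrica}, 63, 51--87.
\item Bergemann, D., Y. Cai, K. Wang, J. Wu, and R. Xu (2026): ``Second-Best
Trade Is Half Efficient in Multidimensional Markets,'' arXiv:2611.14489.
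\item Bergemann, D., T. Heumann, and S. Morris (2023): ``The Optimality of
Constant Mark-Up Pricing,'' arXiv:2301.13827.
\item Bergemann, D., T. Heumann, and S. Morris (2025): ``Procurement without
Priors: A Simple Mechanism and its Notable Performance,'' arXiv:2512.09129.
\item Blumrosen, L., and S. Dobzinski (2014): ``Reallocation Mechanisms,''
arXiv:1404.6786.
\item Blumrosen, L., and Y. Mizrahi (2016): ``Approximating Gains-from-Trade in
Bilateral Trading,'' \emph{Proceedings of WINE}.
\item \v{C}opi\v{c}, J., and C. Ponsat\'{\i} (2008): ``Ex-Post
Constrained-Efficient Bilateral Trade with Risk-Averse Traders,'' working paper.
\item Deng, Y., J. Mao, B. Sivan, and K. Wang (2022): ``Approximately Efficient
Bilateral Trade,'' \emph{Proceedings of STOC}.
\item Dobzinski, S., and S. Dughmi (2009): ``On the Power of Randomization in
Algorithmic Mechanism Design,'' \emph{Proceedings of FOCS}.
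\item Dobzinski, S., and S. Ovadia (2017): ``Combinatorial Cost Sharing,''
arXiv:1704.08480.
\item Du, S., and H. Zhu (2017): ``What Is the Optimal Trading Frequency in
Financial Markets?'' \emph{Review of Economic Studies}, 84, 1606--1651.
\item Hagerty, K., and W. Rogerson (1987): ``Robust Trading Mechanisms,''
\emph{Journal of Economic Theory}, 42, 94--107.
\item Hart, S., and A. Mas-Colell (1989): ``Potential, Value, and Consistency,''
\emph{Econometrica}, 57, 589--614.
\item Lavi, R., and C. Swamy (2011): ``Truthful and Near-Optimal Mechanism
Design via Linear Programming,'' \emph{Journal of the ACM}, 58.
\item Leonard, H. (1983): ``Elicitation of Honest Preferences for the Assignment
of Individuals to Positions,'' \emph{Journal of Political Economy}, 91,
461--479.
\item Liu, Z., Y. Qin, Z. Ren, and Z. Wang (2026): ``Second-Best Bilateral Trade
is $1/2$ Efficient,'' arXiv:2606.03849.
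\item Mailath, G., and A. Postlewaite (1990): ``Asymmetric Information
Bargaining Problems with Many Agents,'' \emph{Review of Economic Studies}, 57,
351--367.
\item Maskin, E., and J. Riley (1984): ``Monopoly with Incomplete Information,''
\emph{RAND Journal of Economics}, 15, 171--196.
\item McAfee, R. P. (1991): ``Efficient Allocation with Continuous Quantities,''
\emph{Journal of Economic Theory}, 53, 51--74.
\item McAfee, R. P. (1992): ``A Dominant Strategy Double Auction,''
\emph{Journal of Economic Theory}, 56, 434--450.
\item Mussa, M., and S. Rosen (1978): ``Monopoly and Product Quality,''
\emph{Journal of Economic Theory}, 18, 301--317.
\item Myerson, R. (1981): ``Optimal Auction Design,'' \emph{Mathematics of
Operations Research}, 6, 58--73.
\item Myerson, R., and M. Satterthwaite (1983): ``Efficient Mechanisms for
Bilateral Trading,'' \emph{Journal of Economic Theory}, 29, 265--281.
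\item Roberts, K. (1979): ``The Characterization of Implementable Choice
Rules,'' in \emph{Aggregation and Revelation of Preferences}, ed.\ by J.-J.
Laffont, North-Holland.
\item Segal-Halevi, E., A. Hassidim, and Y. Aumann (2018): ``Double Auctions in
Markets for Multiple Kinds of Goods,'' \emph{Proceedings of IJCAI};
arXiv:1604.06210.
\item Wang, Z., and J. Wright (2017): ``Ad Valorem Platform Fees, Indirect
Taxes, and Efficient Price Discrimination,'' \emph{RAND Journal of Economics},
48, 467--484.
\end{list}

\end{document}
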